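\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{A Characterization of the Dual Discriminator GANs\\ Without Mode Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized dual discriminator GANs minimize the sum of an $f$-divergence and a reverse $f$-divergence, with the aim of preventing mode collapse. We determine which smooth losses achieve this aim. We consider optimal discriminators, a generator with $N$ equally likely outputs, and data of radius $R$ in units of the instance noise. The answer depends on one property: whether the loss is affine in the density ratio wherever the generated density exceeds the data density. If it is not, collapsed local minima persist until $N$ is exponential in $R$. This is the case for D2 GANs and for every D2 $\alpha$-GAN. If it is, then in each fixed dimension \emph{every} local minimum is close to the data in total variation once $N$ is polynomial in $R$. With Laplace noise we prove this for arbitrary data distributions, subject to a regularity condition that dequantization ensures. For suitable losses the required $N$ is within a polylogarithmic factor of what is needed merely to represent such data. With Gaussian noise we prove it for separated mixtures. Every D2 $\alpha$-GAN with $c_1<c_2$ acquires the property when both discriminators are clipped to the interval between their equilibrium values.
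\end{abstract}

\section{Introduction}
A generative adversarial network (GAN)~\cite{gan} suffers from mode collapse when its generator settles on a few modes of the data and starves the others. A common explanation is that the reverse Kullback-Leibler (KL) divergence seeks modes, whereas the forward KL-divergence covers them. Dual discriminator GANs (D2 GANs)~\cite{d2} therefore minimize a combination of the two. Chandana \emph{et al.}~\cite{gd2} built such games from the $\alpha$-loss used in $\alpha$-GANs~\cite{alpha}, and then from arbitrary pairs of functions, and identified the divergences that they minimize. These results describe the global minimum. They leave open whether any of the losses removes the collapsed \emph{local} minima in which a generator can be trapped.

For $f$-divergences, much of what is known about local minima is negative. Sun \emph{et al.}~\cite{sun} found exponentially many collapsed local minima for a class of noiseless empirical GAN losses, and removed them by passing to a relativistic loss. The likelihood of Gaussian mixtures with fixed weights also has bad local optima~\cite{jin,chen}. On the positive side, Li \emph{et al.}~\cite{li} proved global convergence of a total variation GAN for two Gaussians on the line. When the mixture weights are trained, the likelihood has no bad local optima on the line~\cite{bb}, and overparameterized gradient EM learns separated mixtures from an initialization drawn from the data~\cite{zhou}. A GAN has a fixed latent distribution and cannot retrain such weights. Outside the $f$-divergences, energies with Coulomb-type kernels have good landscapes because of Earnshaw's theorem and related maximum principles~\cite{coulomb,electro,bv}.

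In this work, we settle the question for generalized dual discriminator GANs with smooth losses. What matters is how the loss treats the modes that have \emph{too much} mass. To reach a starved mode, an output must first leave a crowded one. If the loss still rewards it for staying, then leaving has a cost, and a penalty incurred at a distant mode does not offset that cost. The harder direction is the converse: once this reward is removed, no bad local minimum of any shape remains.

We make the following contributions.
\begin{itemize}
\item We identify the \emph{one-sided} members of the family, which give no reward for surplus mass, and obtain them from D2 $\alpha$-GANs by clipping (Lemma~\ref{lem}). Every other loss has collapsed local minima even for exponentially large generators (Theorem~\ref{t1}).
\item For one-sided losses and Laplace noise, we show that all local minima are nearly optimal for general data, with no assumption on the number, shape or separation of the modes. For suitable losses the generator size is optimal up to logarithms (Theorem~\ref{t2}).
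\item We show near-optimality for Gaussian noise and separated mixtures as well (Theorem~\ref{t3}). Together, these results give a necessary and sufficient condition (Corollary~\ref{cor}).
\item For the $\alpha$-GAN on a ring of Gaussians of radius $R$, we show that collapsed local minima disappear at $\alpha$ of order $R^2$ (Section~\ref{s:ex}).
\end{itemize}

Section~\ref{s:pre} describes the model. Sections~\ref{s:neg} and~\ref{s:pos} contain the negative and the positive results. Section~\ref{s:ex} works out an example, and Section~\ref{s:dis} discusses nonsmooth losses and limitations. Complete proofs are in the Appendix.

\section{Preliminaries}\label{s:pre}
\subsection{Generalized Dual Discriminator GANs}
Let $p$ and $q$ be the densities of the real and the generated samples. Given $c_1,c_2>0$ and $\ell_1,\ell_2:\R^+\to\R$, the discriminators $D_1,D_2$ of~\cite{gd2} maximize
\[
c_1\E_p[-\ell_1(D_1)]+\E_q[\ell_2(D_1)-1]+\E_p[\ell_2(D_2)-1]+c_2\E_q[-\ell_1(D_2)].
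\]
Let $g(u)=\sup_{t>0}(-u\ell_1(t)+\ell_2(t))$, which is convex and which we assume finite for $u>0$. By \cite[Theorem 2]{gd2}, the maximum equals, up to an additive constant,
\begin{equation}\label{L}
L=\int p\,F(r)\,dx,\qquad r=\frac qp,\qquad F(r)=r\,g(c_1/r)+g(c_2r).
\end{equation}
The function $F$ is convex. We assume that it is not affine on any neighborhood of $1$, since otherwise $L$ does not distinguish $p$ from nearby densities. Adding an affine function to $F$, or multiplying it by a positive constant, does not change the local minima of $L$.

D2 $\alpha$-GANs use $\ell_i=\ell_{\alpha_i}$, where $\ell_\alpha(t)=\frac{\alpha}{\alpha-1}(1-t^{1-1/\alpha})$ and $0<\alpha_1<\alpha_2\le\infty$. D2 GANs are the limiting case $(\alpha_1,\alpha_2)=(1,\infty)$.

\subsection{Generator and Instance Noise}
As in~\cite{sun}, the generator is described by its outputs $\theta=(\theta_1,\dots,\theta_N)$ on $N$ equally likely latent codes. The data distribution $P_{\rm data}$ is supported in the ball of radius $R\ge1$ about the origin of $\R^d$. Instance noise~\cite{noise} with density $K$ is added to all samples, so that
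\[
p=K*P_{\rm data},\qquad q(x)=\frac1N\sum_{j=1}^NK(x-\theta_j).
\]
We regard $L$ as a function of $\theta\in(\R^d)^N$. Local minima need not be strict. We measure their quality by $\TV(p,q)=\int(p-q)_+$.

\emph{Gaussian noise} has the standard normal density $\phi$. \emph{Laplace noise} is $\sqrt{2E}\,Z$, where $Z$ is standard normal and $E$ is an independent standard exponential variable. On the line its density is $e^{-|x|}/2$.

\section{Losses with Mode Collapse}\label{s:neg}
We call a loss \emph{one-sided} if $F$ is affine on $[1,\infty)$.

\begin{lemma}\label{lem}
(i) The loss \eqref{L} is one-sided if and only if $g$ is affine on $(0,c_1]$ and on $[c_2,\infty)$. In that case $F$ is also affine on $(0,c_1/c_2]$.

(ii) For a D2 $\alpha$-GAN, define $\kappa$ and $\beta$ by $1/\kappa=1/\alpha_1-1/\alpha_2$ and $\beta=1+\kappa(1-1/\alpha_1)$. Then
\begin{equation}\label{Fpp}
F''(r)=\kappa\big(c_1^\beta r^{-\beta-1}+c_2^\beta r^{\beta-2}\big),
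\end{equation}
so the loss is not one-sided.

(iii) If $c_1<c_2$ and both discriminators are clipped to $[c_1^\kappa,c_2^\kappa]$, then $F'$ is Lipschitz, and $F''$ is given by \eqref{Fpp} on $(c_1/c_2,1)$ and is zero elsewhere. The clipped loss is one-sided.
\end{lemma}

\begin{proof}[Proof Sketch]
A sum of convex functions is affine only where each summand is. The rest is a computation, given in Appendix A.
\end{proof}

\begin{remark}
The endpoints $c_1^\kappa$ and $c_2^\kappa$ are the values of the optimal $D_1$ and $D_2$ when $q=p$ \cite[Remark 2]{gd2}. For D2 GANs the interval is $[c_1,c_2]$. Clipping stays inside the family of~\cite{gd2}, because it can be absorbed into $\ell_1$ and $\ell_2$.
\end{remark}

We say that the data are \emph{$\Gamma$-separated} if $P_{\rm data}=\sum_{i=1}^kw_i\delta_{\mu_i}$ with $k\ge2$, $w_i>0$ and $|\mu_i-\mu_l|\ge\Gamma$ for $i\ne l$. Let $\xi=ke^{-\Gamma^2/32}$ for Gaussian noise and $\xi=ke^{-\Gamma/4}$ for Laplace noise. An \emph{allocation} is a list of positive integers $n_1,\dots,n_k$ with sum $N$. A generator \emph{realizes} it if, for each $i$, exactly $n_i$ outputs lie at distance less than $\Gamma/4$ from $\mu_i$. The next theorem holds for any convex $F$, with right derivative $F'$. It is a quantitative counterpart, in the presence of noise, of \cite[Theorem 1]{sun}.

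\begin{theorem}\label{t1}
Let the data be $\Gamma$-separated.

(i) Given an allocation, put $a_i=n_i/(Nw_i)$. Suppose that $\lambda=F'(b)-\max_iF'(a_i)>0$ for some $b>0$. Let $S$ bound $|F'(a)|$ and $|F(a)-aF'(a)|$ for $a\in\{a_1,\dots,a_k,b\}$. If $32SN\xi\le\lambda$, then a local minimum of $L$ realizes the allocation. Every path from it to a generator that does not realize the allocation raises $L$ by at least $\lambda/(4N)$ at some point.

(ii) If the loss is not one-sided, there is $c>0$, depending only on $F$ and the weights, such that $L$ has a local minimum with $\TV(p,q)\ge c$ whenever $1/c\le N\le c/\xi$.

(iii) For D2 GANs, D2 $\alpha$-GANs and vanilla GANs, there is $c>0$ with the same dependence such that every allocation is realized by a local minimum whenever $N\le c\,\xi^{-c}$.
\end{theorem}

\begin{proof}[Proof Sketch]
We bound $L$ from below by tangent lines of $F$. We use the tangent at $a_i$ near $\mu_i$, and the tangent at $b$ near an output that has moved a distance $\Gamma/4$. That output then costs about $\lambda/(2N)$, while all interactions between modes are $O(S\xi)$. See Appendix B.
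\end{proof}

\section{One-Sided Dual Discriminator GANs}\label{s:pos}
Throughout this section, $h=-F'$ is a nonincreasing function from $[0,\infty)$ to $[0,1]$ that is positive on $[0,1)$ and $\Lambda$-Lipschitz, with $\Lambda\ge1$. By Lemma~\ref{lem}(i), every one-sided loss with locally Lipschitz $g'$ can be normalized in this way, with $h=0$ on $[1,\infty)$.

Fix $\eps\in(0,1)$ and put $\gamma=\frac\eps2\,h(1-\frac\eps2)$. Since $\TV(p,q)=\int(1-r)_+p\le\frac\eps2+\int_{r\le1-\eps/2}p$, we have
\begin{equation}\label{gamma}
\TV(p,q)>\eps\quad\Longrightarrow\quad\int h(r)\,p\,dx\ge\gamma.
\end{equation}
The proofs use the potential $\psi=K*h(r)$, an analogue of Lindsay's gradient function~\cite{lindsay}. The value $\psi(y)$ is the marginal gain from generating mass at $y$.

\begin{theorem}\label{t2}
Let the noise be Laplace, and let $h=0$ on $[1,\infty)$. Let $P_{\rm data}$ be any distribution on the ball of radius $R$ for which $\log p$ is $M$-Lipschitz. Put $T=R+\log(N\Lambda/\gamma)$. There is $C=C(d,M,\eps)$ such that every local minimum of $L$ satisfies $\TV(p,q)\le\eps$ in each of the following cases:

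(i) $N\ge CT^{2d}$;

(ii) $N\ge C\big(T\log(2\Lambda T)\big)^d$, and $h$ is continuously differentiable with $|h'|\le\Lambda\,h\log^2(e^2/h)$ on $[0,1)$.
\end{theorem}

\begin{proof}[Proof Sketch]
The Laplace density is the Green's function of $1-\Delta$. Hence $\Delta\psi=\psi>0$ wherever $q>p$, and each output in that region has a direction in which $\psi$ is strictly convex. This is not yet a descent direction, because the discriminators respond to the move, and their response can be exponentially larger than $\psi$. We therefore move many outputs at once, in a way that preserves their moments up to a high degree to first order. This makes the response negligible. It follows that almost all outputs lie near the set $\{q\le p\}$, and a maximum principle then gives $q\approx p$. See Appendix C.
\end{proof}

\begin{remark}
On the line, every data distribution has $M=1$. In any dimension, dequantized data, that is, arbitrary bounded data plus uniform noise on a unit cube, have $M\le M(d)$. Indeed, the convolution of $K$ with the indicator of the cube is log-Lipschitz, by $\nabla K\in L^1$ and \eqref{K2} below, and mixtures preserve the constant.
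\end{remark}

\begin{remark}
For a fixed loss, case (ii) requires $N=O(R^d\log^dR)$. This is optimal up to the logarithm. If the data are uniform on a cube of integer side comparable to $R$, then $p=O(R^{-d})$, while $q$ puts mass $3/4$ on a set of volume $O(N)$. So even the best generator needs $N=\Omega(R^d)$ to reach $\TV\le1/2$.

Case (ii) does occur in the family \eqref{L}. Take $g''(u)=\exp(-1/((u-c_1)(c_2-u)))$ on $(c_1,c_2)$ and $g''=0$ elsewhere, with $\ell_1(t)=-g'(t)$ and $\ell_2(t)=g(t)-tg'(t)$. As $r\uparrow1$, we have $|h'|\asymp e^{-a/(1-r)}$ and $h\asymp(1-r)^2e^{-a/(1-r)}$ for some $a>0$.
\end{remark}

The maximum principle used above is not available for Gaussian noise, and the next theorem needs a different final step. It also covers losses that are only nearly one-sided.

\begin{theorem}\label{t3}
Let the noise be Gaussian, and let $h(r)\le r^{-\alpha}$ for $r>1$, where $\alpha=\infty$ for a one-sided loss. Let the data be $\Gamma$-separated, with mean zero and $w_i\ge w$ for all $i$. The ambient dimension is arbitrary, and $d\le k-1$ now denotes the dimension of the span of the $\mu_i$. Put $T=R^2+\log(N\Lambda/\gamma)$. There is $C=C(w,\eps)$ such that, if
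\[
\Gamma\ge C,\qquad N\ge CT^d,\qquad\alpha\ge CT,
\]
then every local minimum of $L$ satisfies $\TV(p,q)\le\eps$.
\end{theorem}

\begin{proof}[Proof Sketch]
Cancellation of moments shows that all but $O(T^d)$ outputs are held in place by forces from a bounded distance. We rescale these forces, which may be exponentially small, and take a limit around one mode. In the limit the density ratio is convex, and contracting the outputs toward the mode shows that it is a constant no larger than $1$. No mode has surplus mass, so none has a deficit. See Appendix D.
\end{proof}

\begin{corollary}\label{cor}
For a generalized dual discriminator GAN with locally Lipschitz $g'$, the following are equivalent.
\begin{enumerate}
\item $g$ is affine on $(0,c_1]$ and on $[c_2,\infty)$.
\item With Laplace noise, for all $d,M,\eps$ there is a polynomial $\Pi$ such that every local minimum has $\TV\le\eps$ whenever $\log p$ is $M$-Lipschitz and $N\ge\Pi(R)$.
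\item With Gaussian noise, for all $w,\eps$ there are $\Gamma$ and a polynomial $\Pi$ such that every local minimum has $\TV\le\eps$ whenever the data are $\Gamma$-separated with weights at least $w$ and $N\ge\Pi(R)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem}(i) and Theorems~\ref{t2} and~\ref{t3} show that 1) implies 2) and 3); centering the data at most doubles $R$. If 1) fails, apply Theorem~\ref{t1}(ii) to $\frac12(\delta_{-R}+\delta_R)$ on the line. It gives bad local minima for $N$ of order $e^{R/2}$ with Laplace noise, and of order $e^{R^2/8}$ with Gaussian noise.
\end{proof}

\section{Example: Mixture of Gaussians}\label{s:ex}
The benchmark of~\cite{d2,gd2} consists of eight equally weighted Gaussians on a circle. Let the radius be $R$ standard deviations, and let the generator use Gaussian noise of the same variance. Then $d=2$ and $\Gamma=2R\sin(\pi/8)$. Fix $\eps$, let $R$ be large, and take $N=\lceil R^5\rceil$.

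By Theorem~\ref{t1}(iii), the vanilla GAN, the D2 GAN and each fixed D2 $\alpha$-GAN have a local minimum with $N-7$ outputs on a single mode. After the clipping of Lemma~\ref{lem}(iii), every local minimum has $\TV\le\eps$ by Theorem~\ref{t3}.

The $\alpha$-GAN~\cite{alpha} minimizes the Arimoto divergence, for which we may take $F(r)=(1+r^\alpha)^{1/\alpha}-r$. For $\alpha\ge2$ we have $\Lambda=\alpha$ and
\[
\frac1{2(1+r^\alpha)}\le h(r)=1-\Big(\frac{r^\alpha}{1+r^\alpha}\Big)^{1-1/\alpha}\le\frac1{1+r^\alpha}.
\]
In Theorem~\ref{t1}(i) we may take $S=1$ and, for large $b$, $\lambda\ge8^{-\alpha-1}$. In Theorem~\ref{t3} we have $\gamma\ge\eps/8$. Hence every allocation is realized by a local minimum for $2\le\alpha\le cR^2$, and every local minimum has $\TV\le\eps$ for $CR^2\le\alpha\le e^{R^2}$. These statements are asymptotic in $R$. Our constants do not cover the particular variance used in the experiments of~\cite{gd2}.

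\section{Discussion}\label{s:dis}
The results depend on the game only through $F$. Thus, with optimal discriminators, collapse is removed by the saturation of the loss, whatever the number of discriminators. When $c_1=c_2$, Lemma~\ref{lem}(i) leaves total variation as the only one-sided loss. It is not smooth, and Theorems~\ref{t2} and~\ref{t3} do not apply to it. The following weaker statement holds for every one-sided loss and has no dependence on the dimension.

\begin{proposition}\label{prop}
Let $F$ be convex and $1$-Lipschitz with $F=0$ on $[1,\infty)$. Let the noise be Gaussian, the data $\Gamma$-separated, and $N\ge k$. From every $\theta$ there is a continuous path to a generator with $\TV(p,q)\le k/N$ along which $L\le L(\theta)+2Ne^{-\Gamma^2/32}$.
\end{proposition}

The proof is in Appendix E. By comparison, the barriers in Theorem~\ref{t1}(ii) have height of order at least $1/N$.

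Our positive results transfer to a neural generator wherever the map from its parameters to $\theta$ is open. They concern the landscape under optimal discriminators and give no convergence rate: the pull of a distant mode is exponentially weak. The generator size is exponential in $d$. This is unavoidable in Theorem~\ref{t2}, and we do not know whether it is in Theorem~\ref{t3}.

\appendix

\subsection{Proof of Lemma 1}
Both summands of $F$ in \eqref{L} are convex, so $F$ is affine on $[1,\infty)$ if and only if both are. This means that $g$ is affine on $(0,c_1]$ and on $[c_2,\infty)$. If $r\le c_1/c_2$, then $c_1/r\ge c_2$ and $c_2r\le c_1$, so both summands are affine there too. This proves (i).

The derivative of $-u\ell_{\alpha_1}(t)+\ell_{\alpha_2}(t)$ in $t$ is $t^{-1/\alpha_1}(u-t^{1/\kappa})$. So this function increases up to $t=u^\kappa$ and decreases afterwards. Hence $g'(u)=-\ell_{\alpha_1}(u^\kappa)$ and $g''(u)=\kappa u^{\beta-2}$. Substituting into
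\[
F''(r)=c_1^2r^{-3}g''(c_1/r)+c_2^2g''(c_2r)
\]
gives (ii). After clipping, the maximizer is the clipped value of $u^\kappa$. Thus $g'$ is continuous, and $g''$ is unchanged on $(c_1,c_2)$ and vanishes outside. Each of $c_1/r$ and $c_2r$ lies in $(c_1,c_2)$ exactly when $c_1/c_2<r<1$, which gives (iii). \qed

\subsection{Proof of Theorem 1}
(i) Assign $n_i$ indices to mode $i$. Let $U$ be the compact set of $\theta$ in which each output is within distance $\Gamma/4$ of its assigned mode. At the center of $U$, the ratio $r(x)$ is the average of the $a_i$ with weights $w_iK(x-\mu_i)/p(x)$. By convexity, the loss there is at most $L_0=\sum_iw_iF(a_i)$.

Let $V_1,\dots,V_k$ be the Voronoi cells of the modes, and let $P,Q$ be the measures with densities $p,q$. The noise falls in a half-space at distance $\Gamma/4$ with probability at most $\xi/k$. Therefore, for $\theta\in U$,
\begin{equation}\label{cells}
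\sum_l|P(V_l)-w_l|\le2\xi,\qquad\sum_l|Q(V_l)-n_l/N|\le2\xi.
\end{equation}
If $\theta\in\partial U$, some $\theta_j$ is at distance exactly $\Gamma/4$ from its mode $\mu_i$. The set $H=\{x\in V_i:(x-\theta_j)\cdot(\theta_j-\mu_i)\ge0\}$ satisfies $P(H)\le\xi$ and $Q(H)\ge(\frac12-\xi)/N$. Apply the tangent inequality
\[
pF(q/p)\ge F'(a)\,q+(F(a)-aF'(a))\,p
\]
with $a=b$ on $H$ and $a=a_l$ on $V_l\setminus H$. By \eqref{cells} and $\lambda\le2S$,
\[
L(\theta)\ge L_0-4S\xi+\lambda Q(H)-2SP(H)\ge L_0+\frac\lambda{2N}-8S\xi\ge L_0+\frac\lambda{4N}.
\]
Fatou's lemma, applied to $F$ minus a tangent, shows that $L$ is lower semicontinuous. So $L$ attains its minimum over $U$, necessarily in the interior. Any path that stops realizing the allocation meets $\partial U$.

(ii) Choose $1<a<b$ with $F'(a)<F'(b)$. Choose $\eta\in(0,1)$ so that the proportions $\pi_i=(1-\eta)w_i+\eta\mathbf 1\{i=1\}$ satisfy $\pi_1/w_1<a$. For large $N$, round the $N\pi_i$ to an allocation. Then every $a_i$ lies in $[(1-\eta)/2,a]$, so $S$ and $1/\lambda$ are bounded. Part (i) applies if $c$ is small, and \eqref{cells} gives $\TV(p,q)\ge Q(V_1)-P(V_1)\ge\eta(1-w_1)/2$.

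(iii) Let $w=\min_iw_i$ and $b=2/w$. Every $a_i$ lies in $[1/N,1/w]$, so $\lambda\ge F'(2/w)-F'(1/w)>0$. By \eqref{Fpp}, or by $F''(r)=1/(r(1+r))$ for the vanilla GAN, $S$ is at most polynomial in $N$. Now apply (i). \qed

\subsection{Proof of Theorem 2}
The use of $\Delta\psi=\psi>0$ below is in the spirit of~\cite{electro}. Step 4 extends the device of splitting coincident components~\cite{split,bb} to distinct outputs. Step 5 is a discrete form of the classical domination principle~\cite{landkof}.

Write $K(t)$ for the radial profile of $K$. It is a constant multiple of $t^{-\nu}\mathcal K_\nu(t)$, where $\mathcal K_\nu$ is the modified Bessel function and $\nu=d/2-1$. We use the standard facts
\begin{equation}\label{K1}
K-\Delta K=\delta_0,\qquad\int e^{|x|/2}K(x)\,dx<\infty,\qquad-\frac{K'(t)}{K(t)}=\frac{\mathcal K_{\nu+1}(t)}{\mathcal K_\nu(t)}\ge1.
\end{equation}
The function $(x',y)\mapsto K(x')\cos y$ is positive and harmonic on the ball of radius $\min(|x|,1)$ about $(x,0)\in\R^{d+1}$. The derivative estimates for harmonic functions \cite[Section 2.2, Theorem 7]{evans} and the mean value property give
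\begin{equation}\label{K2}
\|\nabla^nK(x)\|\le n!\,\big(C_d/\min(|x|,1)\big)^nK(x).
\end{equation}
In particular, there is $c_d\in(0,\frac12]$ such that, for $0<\rho\le1$,
\begin{equation}\label{K3}
\tfrac12\le K(x')/K(x)\le2\quad\text{if }|x|\ge\rho\text{ and }|x'-x|\le c_d\rho.
\end{equation}

Suppose that $\theta$ is a local minimum with $\TV(p,q)>\eps$. Let $A=\{q\le p\}$, a closed set outside which $h(r)=0$. Call an output \emph{idle} if $\dist(\theta_j,A)>\rho$. The radius $\rho\in(0,1]$ is chosen in Step 5 and depends only on $d,M,\eps$. The constants $c,C$ in Steps 1--4 depend only on these quantities.

\emph{Step 1: A lower bound on $\psi$.} Since $p$ is a log-Lipschitz density, $p\le C$. By \eqref{K1}, there is $R'\in[T,CT]$ such that $p$ has mass at most $\gamma/2$ outside the ball of radius $R'$. So \eqref{gamma} gives $\int_{|x|\le R'}h(r)\ge c\gamma$. Also $K(t)\ge ce^{-Ct}$, by \eqref{K2} and monotonicity. Hence, for every $y$,
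\begin{equation}\label{low}
\psi(y)\ge\int_{|x|\le R'}h(r(x))K(x-y)\,dx\ge e^{-C(T+|y|)}.
\end{equation}

\emph{Step 2: Optimality conditions.} Near an idle output, $\psi$ is smooth and $\Delta\psi=\psi$. Let $J$ be a set of idle indices. Move $\theta_j$ to $\theta_j+tv_j$ for $j\in J$, and let $q_t$ and $r_t$ be the new density and ratio. The change in $L$ is
\[
-\frac1N\sum_{j\in J}\big[\psi(\theta_j+tv_j)-\psi(\theta_j)\big]+\int pB_t,\qquad B_t=F(r_t)-F(r)+h(r)(r_t-r).
\]
Here $0\le B_t\le\Lambda(r_t-r)^2/2$, and $B_t=0$ wherever $r\ge1$ and $r_t\ge1$.

Let $\Omega=\{x:|x-\theta_j|\ge\rho\text{ for all }j\in J\}$. The map $(t,x)\mapsto q_t(x)\in(0,\infty]$ is continuous, and $q>p$ on the closed balls of radius $\rho$ about the idle outputs. So $B_t=0$ off $\Omega$ for small $t$. On $\Omega$, \eqref{K2} gives $|q_t-q|=O(|t|)\,q$ uniformly. Hence $B_t=0$ there unless $q\le2p$, and $pB_t\le\Lambda(q_t-q)^2/q$. Local minimality and dominated convergence now give $\nabla\psi(\theta_j)=0$ for $j\in J$, and
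\begin{equation}\label{second}
\sum_{j\in J}v_j^\top\nabla^2\psi(\theta_j)v_j\le\frac1N\int_\Omega W\,\frac{E^2}q,\qquad E(x)=\sum_{j\in J}v_j\cdot\nabla K(x-\theta_j),
\end{equation}
with $W=2\Lambda$. In case (ii), $pB_t/t^2\to|h'(r)|E^2/(2N^2p)$ pointwise, and this limit vanishes unless $q\le p$. So in that case \eqref{second} also holds with $W=|h'(r)|$.

\emph{Step 3: Idle outputs satisfy $|\theta_j|\le CT$.} Suppose that $\theta_j=\varrho u$ is idle, with $|u|=1$ and $\varrho\ge2R'$. Writing $z=x-\theta_j$, we have
\[
0=u\cdot\nabla\psi(\theta_j)=\int h(r(x))\,|K'(|z|)|\,\frac{z\cdot u}{|z|}\,dx.
\]
For $|x|\le R'$ we have $z\cdot u\le-|z|/3$. By \eqref{K1} and \eqref{low}, the negative part of the integrand has integral at least $e^{-C\varrho}$.

Where the integrand is positive, $x\in A$ and $|x|^2\ge\varrho^2+|z|^2$. There
\[
K(|z|)\le Nq(x)\le Np(x)\le NK(|x|-R),
\]
so \eqref{K1} forces $|x|\le|z|+R+\log N\le|z|+T$. It follows that $\varrho^2\le2T|z|+T^2$, and thus $|z|\ge\varrho^2/(4T)\ge1$. By \eqref{K1} and \eqref{K2}, the positive part has integral at most $Ce^{-\varrho^2/(8T)}$. The two parts balance, so $\varrho\le CT$. By \eqref{low}, $\psi\ge e^{-CT}$ at every idle output.

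\emph{Step 4: Few outputs are idle.} Cover the ball of radius $CT$ by at most $CT^d$ cubes of diameter $c'\rho$, where $c'\le c_d$ is a small dimensional constant. Let $J$ index the idle outputs in one cube, and let $y_0$ be one of these outputs. Suppose that $|J|>\binom{m+d}d$ for some integer $m\ge1$.

Since $\Delta\psi=\psi$, each $j\in J$ has a unit vector $u_j$ with
\[
u_j^\top\nabla^2\psi(\theta_j)u_j\ge\psi(\theta_j)/d\ge\psi(y_0)/(2d),
\]
where the last step uses \eqref{K3}. By counting dimensions, there are scalars $a_j$ with $\sum a_j^2=1$ such that the vectors $v_j=a_ju_j$ satisfy
\begin{equation}\label{moments}
\sum_{j\in J}v_j\cdot\nabla f(\theta_j)=0\quad\text{for all polynomials $f$ of degree at most $m$.}
\end{equation}
For $x\in\Omega$, apply \eqref{moments} to the Taylor polynomial of degree $m$ of $y\mapsto K(x-y)$ at $y_0$. By \eqref{K2} and \eqref{K3}, its gradient approximates the true gradient on the cube with error at most
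\[
2(m+1)(c'\rho)^m(2C_d/\rho)^{m+1}K(x-y_0)\le Ce^{-m}K(x-y_0),
\]
provided that $c'$ is small. Hence $E(x)^2\le C|J|e^{-2m}K(x-y_0)^2$. By \eqref{K3}, we also have $q(x)\ge|J|K(x-y_0)/(2N)$. Substituting into \eqref{second} gives
\[
\psi(y_0)\le Ce^{-2m}\int W(x)K(x-y_0)\,dx.
\]
With $W=2\Lambda$, this contradicts $\psi(y_0)\ge e^{-CT}$ when $m=\lceil C'T\rceil$ and $C'$ is large. In case (ii) we use $W=|h'(r)|$ and the concavity of $s\log^2(e^2/s)$ on $[0,1]$. By Jensen's inequality, the integral is at most
\[
\Lambda\psi(y_0)\log^2\!\big(e^2/\psi(y_0)\big)\le C\Lambda T^2\psi(y_0),
\]
so $m=\lceil C'\log(2\Lambda T)\rceil$ already gives a contradiction. In either case there are at most $C(Tm)^d$ idle outputs. Put $\delta=\eps/5$. By the hypothesis on $N$, at most $\delta N$ outputs are idle.

\emph{Step 5: Domination.} In this step $C$ depends only on $d$. Let $K_s(x)=K(\max(|x|,s))$. Choose $s_0\le1$ such that $e^{2Ms_0}\le1+\delta$ and $\int K_{s_0}\ge1-\delta$. Put $s_i=2^{-i}s_0$ for $1\le i\le I$ and $\rho=s_I$, where $I=I(d,\delta)$ is fixed below.

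For each non-idle $j$, choose $x_j\in A$ with $|x_j-\theta_j|\le\rho$. Let $s=s_i$ and $|y-\theta_j|\le s$, so that $|y-x_j|\le2s$. For any index $l$, put $t=|x_j-\theta_l|$. Then
\[
K_s(y-\theta_l)\le K(\max(t-2s,s))\le(1+\omega(s,t))K(t),\qquad\omega(s,t)=\frac{Cs}{\min(t,1)}\mathbf 1\{s<t\}.
\]
For $t\le s$ this is monotonicity. For $t>s$ it follows from \eqref{K2} with $n=1$, because $\max(t-2s,s)$ lies in $[t/3,t]$ and within $2s$ of $t$.

The scales are dyadic, so $\sum_i\omega(s_i,t)\le C$ for every $t$. Let $\omega_{ij}$ be the average of $\omega(s_i,|x_j-\theta_l|)$ over $l$, with weights proportional to $K(x_j-\theta_l)$. Then $\sum_i\omega_{ij}\le C$, and
\begin{equation}\label{trunc}
\frac1N\sum_lK_{s_i}(y-\theta_l)\le(1+\omega_{ij})\,q(x_j)\quad\text{whenever }|y-\theta_j|\le s_i.
\end{equation}
Take $I=\lceil C/\delta^2\rceil$. Some scale $s=s_i$ then has $\sum_j\omega_{ij}\le\delta^2N$. Let $J$ consist of the non-idle $j$ with $\omega_{ij}\le\delta$, so that $|J|\ge(1-2\delta)N$. Define
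\[
\tilde q=\frac1N\sum_{j\in J}K_s(\cdot-\theta_j)\le q,\qquad f=\tilde q-(1+\delta)^2p.
\]
By \eqref{trunc} and $q(x_j)\le p(x_j)\le(1+\delta)p(y)$, we have $f\le0$ on the closed balls of radius $s$ about the $\theta_j$, $j\in J$. Outside these balls, $\Delta\tilde q=\tilde q$, while $\Delta p=p-P_{\rm data}\le p$ in the sense of distributions. So $\Delta f\ge f>0$ on the open set $\{f>0\}$. Since $f$ is continuous and vanishes at infinity, the maximum principle shows that this set is empty. Therefore
\[
1-\TV(p,q)=\int\min(p,q)\ge\frac{\int\tilde q}{(1+\delta)^2}\ge\frac{(1-2\delta)(1-\delta)}{(1+\delta)^2}\ge1-5\delta.
\]
This contradicts $\TV(p,q)>\eps$. \qed

\subsection{Proof of Theorem 3}
Let $\theta$ be a local minimum with $\TV(p,q)>\eps$, and write $H=h(r)$, so that $\psi=\phi*H$. Since $d<k\le1/w$, the constants below depend only on $w$. We assume that $\alpha/T$ exceeds a sufficiently large such constant.

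\emph{Step 1: Optimality conditions.} The data have mean zero, so Jensen's inequality gives $p\ge e^{-R^2/2}\phi$. For any other generator $\theta'$, with density $q'$, the Lipschitz bound on $F'$ gives
\[
L(\theta')-L(\theta)\le-\frac1N\sum_j\big[\psi(\theta_j')-\psi(\theta_j)\big]+\frac{\Lambda e^{R^2/2}}2\int\frac{(q'-q)^2}\phi.
\]
We have $\int\phi(x-y)\phi(x-y')/\phi(x)\,dx=e^{y\cdot y'}$. So the right side is smooth in $\theta'$, and it has a local minimum at $\theta'=\theta$. Thus $\nabla\psi(\theta_j)=0$ for all $j$, and for all vectors $v_j$,
\begin{equation}\label{Gsecond}
\sum_jv_j^\top\nabla^2\psi(\theta_j)v_j\le\frac{\Lambda e^{R^2/2}}N\sum_{j,l}(v_j\cdot\nabla_y)(v_l\cdot\nabla_{y'})\,e^{y\cdot y'}\Big|_{y=\theta_j,\,y'=\theta_l}.
\end{equation}

Let $\perp$ denote the component orthogonal to the span of the modes. We have $\nabla\psi=\phi*\nabla H$ and $\frac1N\sum_j\theta_j^\perp\phi(\cdot-\theta_j)=p\nabla^\perp r$. Hence
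\[
0=\frac1N\sum_j\theta_j^\perp\cdot\nabla\psi(\theta_j)=\int p\,\nabla^\perp r\cdot\nabla^\perp H\le-\frac1\Lambda\int p\,|\nabla^\perp H|^2.
\]
So $H$ is constant in the orthogonal directions. If some $\theta_j^\perp\ne0$, then $r\to\infty$ along every ray in that direction. This gives $H\equiv0$, contrary to \eqref{gamma}. All outputs therefore lie in the span, and from now on we work in $\R^d$.

\emph{Step 2: All outputs satisfy $|\theta_j|\le C\sqrt T$.} By \eqref{gamma}, $\psi(\mu_i)\ge\gamma$ for some $i$. The Cauchy--Schwarz inequality and $H\le1$ give $\psi(\mu_i)^2\le\psi(y)e^{|y-\mu_i|^2}$, so
\begin{equation}\label{Glow}
\psi(y)\ge\gamma^2e^{-(|y|+R)^2}.
\end{equation}
Suppose that $\theta_j=\varrho u$ with $|u|=1$ and $\varrho\ge100\sqrt T$. The slab $|z\cdot u|\le\psi(\theta_j)/2$ has Gaussian measure at most $\psi(\theta_j)/2$. Together with $\nabla\psi(\theta_j)=0$, this gives
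\[
\int H(\theta_j+z)(z\cdot u)_+\phi(z)\,dz=\frac12\int H(\theta_j+z)|z\cdot u|\phi(z)\,dz\ge\frac{\psi(\theta_j)^2}8\ge e^{-3\varrho^2}.
\]
On the other hand, if $z\cdot u\ge0$ and $|z|\le4\varrho$, then
\[
r(\theta_j+z)\ge N^{-1}e^{(\varrho-R)^2/2-R|z|}\ge e^{0.4\varrho^2},
\]
so $H(\theta_j+z)\le e^{-4\varrho^2}$, as $\alpha\ge10$. The region $|z|>4\varrho$ contributes at most $e^{-4\varrho^2}\int|z|e^{|z|^2/4}\phi$. Hence $e^{-3\varrho^2}\le Ce^{-4\varrho^2}$, which proves the claim. By \eqref{Glow}, $\psi(\theta_j)\ge e^{-CT}$ for all $j$.

\emph{Step 3: Almost all outputs are held locally.} Let $X_j$ have density $H(x)\phi(x-\theta_j)/\psi(\theta_j)$. Stationarity says that $\E X_j=\theta_j$. By Jensen's inequality,
\begin{equation}\label{harnack}
\psi(y)=\psi(\theta_j)\,\E\, e^{(y-\theta_j)\cdot(X_j-\theta_j)-|y-\theta_j|^2/2}\ge\psi(\theta_j)\,e^{-|y-\theta_j|^2/2}.
\end{equation}
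Call $\theta_j$ \emph{tight} if $\E|X_j-\theta_j|^2\le2d$. If it is not tight, then $\Delta\psi(\theta_j)>d\,\psi(\theta_j)$, so some unit vector $u_j$ has $u_j^\top\nabla^2\psi(\theta_j)u_j\ge e^{-CT}$.

Suppose that more than $\binom{m+d}d$ outputs are not tight. Choose $v_j=a_ju_j$ on these outputs, with $\sum a_j^2=1$, so that \eqref{moments} holds. Expand $e^{y\cdot y'}$ in \eqref{Gsecond}. The terms $(y\cdot y')^n/n!$ with $n\le m$ drop out. With $\varrho=C\sqrt T\ge1$ and $(\sum|a_j|)^2\le N$, we obtain
\[
e^{-CT}\le\Lambda e^{R^2/2}\sum_{n>m}\frac{n^2\varrho^{2n}}{n!}\le\Lambda e^{R^2/2+4e\varrho^2-m}.
\]
This fails for $m=\lceil C'T\rceil$ with $C'$ large. So all but $CT^d$ outputs are tight.

\emph{Step 4: Tight outputs stay near the modes.} If $\theta_j$ is tight, then $\Pr(|X_j-\theta_j|>2\sqrt d)\le\frac12$. Also $\Pr(r(X_j)>2)\le2^{-\alpha}e^{CT}<\frac12$. So some $x$ within distance $2\sqrt d$ of $\theta_j$ has $q(x)\le2p(x)$. Consequently, if a unit lattice cube $U$ contains a tight output, the fraction of outputs in $U$ is at most
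\[
Cq(x)\le2Cp(x)\le C'\sum_iw_ie^{-\dist(U,\mu_i)^2/4}.
\]
Sum this over the cubes. The fraction of outputs that are tight and farther than $B$ from every mode tends to $0$ as $B\to\infty$, uniformly in all other parameters.

\emph{Step 5: A limit around one mode.} If the theorem fails, there is a sequence of instances, indexed by $n$, with local minima satisfying $\TV>\eps$, along which $\Gamma$, $N/T^d$ and $\alpha/T$ tend to infinity. Pass to a subsequence on which $k$ and $d$ are fixed and the weights converge, to limits that we still call $w_i$. We may also assume that, for each $i$, the empirical measure of the points $\theta_j-\mu_i$ converges vaguely to a measure $\sigma_i$. By Steps 3 and 4, $\sum_i\sigma_i(\R^d)\ge1$. We will prove that
\begin{equation}\label{claim}
\sigma_i=b_i\delta_0\quad\text{with }b_i\le w_i.
\end{equation}
This forces $b_i=w_i$ for all $i$. Then $p_n$ and $q_n$, translated by $\mu_i$, both converge locally uniformly to $w_i\phi$. Hence $\TV(p_n,q_n)\to0$, a contradiction.

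Fix $i$, translate $\mu_i$ to the origin, and assume that $\sigma=\sigma_i\ne0$. The ratios $r_n$ and their derivatives converge locally uniformly to those of the convex function
\[
r(x)=\frac{\phi*\sigma(x)}{w_i\phi(x)}=\frac1{w_i}\int e^{y\cdot x-|y|^2/2}\sigma(dy).
\]
By Step 3, each $y\in\supp\sigma$ is a limit of tight outputs. Fix one such point $y_*=\lim y_n$, and set $\nu_n=H_n\,dx/\psi_n(y_n)$. Since $\int\phi(x-y_n)\,d\nu_n=1$, a subsequence of the $\nu_n$ converges vaguely to a Radon measure $\nu$.

Now let $y\in\supp\sigma$, and let $y_n'\to y$ be tight outputs. By \eqref{harnack}, the total mass of $\phi(x-y_n')\,\nu_n(dx)$ lies between $e^{-|y_n'-y_n|^2/2}$ and $e^{|y_n'-y_n|^2/2}$. Tightness bounds the second moments of these measures, so their masses and first moments converge. Thus, for all $y\in\supp\sigma$,
\begin{equation}\label{limit}
\begin{gathered}
0<\int\phi(x-y)\,d\nu\le e^{|y-y_*|^2/2},\qquad\int(x-y)\phi(x-y)\,d\nu=0,\\
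\int|x-y|^2\phi(x-y)\,d\nu\le2d\,e^{|y-y_*|^2/2}.
\end{gathered}
\end{equation}
On a compact subset of $\{r>1\}$, the density of $\nu_n$ is eventually at most $(1+\eta)^{-\alpha}e^{CT}$ for some $\eta>0$, and this tends to $0$. So $\nu$ is supported on the closed convex set $\{r\le1\}$. By \eqref{limit}, each $y\in\supp\sigma$ is the mean of a probability measure on that set, so $r(y)\le1$.

It follows that $\supp\sigma$ is bounded. Otherwise, take $z_l\in\supp\sigma$ with $|z_l|\to\infty$ and $z_l/|z_l|\to u$. Some $y\in\supp\sigma$ has $y\cdot u>0$, and the mass of $\sigma$ near $y$ makes $r(z_l)\to\infty$, a contradiction.

\emph{Step 6: The limit is a point mass.} We test stationarity against a contraction toward the mode, as is done for the likelihood of a single Gaussian in~\cite{chen,xu}. Some care is needed because $\nu$ may be singular. For $f\in C_c^\infty$ define
\[
\mathcal D(f)=\int\dv(f\nabla r)\,d\nu.
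\]
If $f\ge0$, then $\int H_n\dv(f\nabla r_n)=-\int f\,\nabla H_n\cdot\nabla r_n\ge0$, because $h$ is nonincreasing. Passing to the limit gives $\mathcal D(f)\ge0$.

Let $\chi\in C_c^\infty$ take values in $[0,1]$ and equal $1$ on the unit ball, and put $\chi_B=\chi(\cdot/B)$. We have
\[
\phi\nabla r=\frac1{w_i}\int y\,\phi(x-y)\,\sigma(dy),\qquad\dv(\phi\nabla r)=-\frac1{w_i}\int y\cdot(x-y)\,\phi(x-y)\,\sigma(dy).
\]
By \eqref{limit} and the boundedness of $\supp\sigma$, both functions are $\nu$-integrable, and the second has integral zero. Hence $\mathcal D(\chi_B\phi)\to0$ as $B\to\infty$. Any nonnegative $f\in C_c^\infty$ is at most a fixed multiple of $\chi_B\phi$ for all large $B$. By positivity,
\begin{equation}\label{zero}
\mathcal D(f)=0\quad\text{for all nonnegative }f\in C_c^\infty.
\end{equation}

We claim that $\nabla r=0$ on $\supp\nu$. Suppose that $x_0\in\supp\nu$ and $\nabla r(x_0)\ne0$. Along the flow $\dot x=\nabla r(x)$ from $x_0$, convexity makes $|\nabla r|$ nondecreasing. Also $|\nabla r|\le C_\sigma r$, because $\supp\sigma$ is bounded. So the flow reaches $\{r=2\}$ at a finite time $\tau$, and at that time it carries a neighborhood of $x_0$ into $\{r>1\}$. Let $\zeta_0\ge0$ be smooth and compactly supported in this neighborhood, with $\zeta_0(x_0)>0$. Let $\zeta_t$ be the density of the push-forward of $\zeta_0\,dx$ under the flow, so that $\partial_t\zeta_t+\dv(\zeta_t\nabla r)=0$. The function $f=\int_0^\tau\zeta_t\,dt$ is nonnegative, lies in $C_c^\infty$, and satisfies $\dv(f\nabla r)=\zeta_0-\zeta_\tau$. Since $\zeta_\tau$ vanishes on $\supp\nu$, we get $\mathcal D(f)=\int\zeta_0\,d\nu>0$, contrary to \eqref{zero}.

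Now \eqref{zero} reads $\int f\Delta r\,d\nu=0$. Since $\nu\ne0$ and
\[
\Delta r(x)=\frac1{w_i}\int|y|^2e^{y\cdot x-|y|^2/2}\sigma(dy),
\]
this forces $\sigma=b_i\delta_0$. Then $r\equiv b_i/w_i$, and $r\le1$ on $\supp\nu$ gives $b_i\le w_i$. This proves \eqref{claim}. \qed

\subsection{Proof of Proposition 1}
The function $\Phi(a,b)=aF(b/a)$ is convex and homogeneous, and hence subadditive. It is nondecreasing in $a$, it is nonincreasing and $1$-Lipschitz in $b$, and $0\le\Phi(a,b)\le a$. Assign each output to a nearest mode. Let $q_i$ be the part of $q$ assigned to $\mu_i$, and let $p_i=w_i\phi(\cdot-\mu_i)$. For any assignment, subadditivity gives
\[
L\le L^\flat:=\sum_i\int\Phi(p_i,q_i).
\]
For the reverse inequality at the starting point, put $o_i=\sum_{l\ne i}(p_l+q_l)$. The sets $\{p_i>o_i\}$ are disjoint. On the $i$th set $\Phi(p,q)\ge\Phi(p_i,q_i)-o_i$, and off it $\Phi(p_i,q_i)\le p_i$. Every Gaussian in $o_i$ is centered at distance at least $\Gamma/2$ from $\mu_i$. Applying $\min(a,b)\le\sqrt{ab}$ to each component, we get
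\[
L^\flat-L\le\sum_i\int\min(p_i,o_i)\le\sqrt k\,(\sqrt k+\sqrt N)\,e^{-\Gamma^2/32}\le2Ne^{-\Gamma^2/32}.
\]
It therefore suffices to keep $L$ below the initial value of $L^\flat$.

First move each output to $\mu_i+s(\theta_j-\mu_i)$, where $\mu_i$ is its assigned mode and $s$ decreases from $1$ to $0$. This applies to $q_i$ the Markov kernel $x\mapsto\mu_i+s(x-\mu_i)+\sqrt{1-s^2}\,Z$, which fixes $p_i$. By the data processing inequality, $L^\flat$ does not exceed its initial value. At the end, some number $n_i$ of outputs sit at each $\mu_i$, and $L^\flat=\sum_iw_iF(n_i/(Nw_i))$.

If $n_l\ge Nw_l+1$ for some $l$, choose $i$ with $n_i<Nw_i$. Deleting an output at $\mu_l$ leaves $L^\flat$ unchanged, and adding it back anywhere cannot increase $L$. So we can move it from $\mu_l$ to $\mu_i$ with $L$ bounded by the current $L^\flat$, and $L^\flat$ is no larger afterwards. Each such move lowers $\sum_l\lfloor n_l-Nw_l\rfloor_+$ by one. When no move remains, $\TV(p,q)\le\sum_l(n_l/N-w_l)_+\le k/N$. \qed

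\end{document}
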